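\documentclass[10pt,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm,top=2.2cm,bottom=2.2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\U}{\mathsf{U}}

\title{The critical horizon of a power price equilibrium\\
with individual interest rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Troha and Hauser proved existence and uniqueness results for a power price
model in which mean-variance producers and consumers discount at one common
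interest rate. We give each player its own rate and ask how far these results
extend. The answer is an explicit critical horizon $H^*$ that depends only on
the rates $r_1\le\dots\le r_n$ of the $n$ plants with ramping constraints. It is
infinite for $n\le2$, has a separate closed form for $n=3$, and equals
$\ln4/\sum_{i<n/2}(r_{n+1-i}-r_i)$ for $n\ge4$. If the deliveries span less than
$H^*$, then every strictly feasible demand has an equilibrium, under a generic
condition on the covariance matrix. The price is then unique if the market is
separable and every period has a plant with no active constraint. Separable
means at most one plant per producer, no emission obligations, and no
correlation across commodities or delivery periods. For all rates and every
horizon above $H^*$, we construct markets in which these statements fail on
open sets of demands. For $n\ge4$ the markets without an equilibrium use
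time-dependent plant limits. With constant limits we match the existence
threshold for $n=3$, and match it within a factor of two for a family with $n$
arbitrarily large.
\end{abstract}

{\footnotesize\noindent\textbf{Key words.} electricity, competitive equilibrium,
mean-variance, discounting, ramping constraints, degree theory.}

\section{Introduction}

Power is traded years ahead of delivery by firms whose costs of capital differ.
Since a thermal plant cannot change its output freely, its owner has to weigh
the revenue of one period against that of another, and the weights depend on
the owner's interest rate. Three lines of work bear on the resulting prices.

The first obtains prices as dual variables of a single dispatch problem. The
effect of ramping constraints on such prices is studied, for example, in
\cite{GCT,ZZL}. All plants enter one objective function, so they all weigh the
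periods in the same way.

The second models risk averse players explicitly. It goes back to the two-stage
model of Bessembinder and Lemmon \cite{BL}. Troha and Hauser \cite{TH} treat
many players, trading times and delivery periods, together with fuel, emissions
and ramping constraints. They obtain existence from a Slater condition, and
uniqueness when every delivery period has a plant with strictly feasible
production. They compute the equilibrium by quadratic programming in \cite{TH2}
and allow time-dependent plant limits in \cite{TH3}. Their players differ in
plants and risk aversion, but share one interest rate.

The third concerns players who value the same cash flow differently. Ehrenmann
and Smeers \cite{ES} study plant-specific discount rates in capacity expansion
and point out that such practices may be hard to accommodate in an optimization
model. G\'erard, Lecl\`ere and Philpott \cite{GLP} exhibit three equilibria in
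an incomplete market with coherent risk measures. Uniqueness conditions for
exchange economies, including two-good economies with unequal patience, are
surveyed in \cite{TW}. We know of no result that says how much disagreement
about interest rates a market with ramping constraints can absorb.

Our work answers this question for the model of \cite{TH}. The obstacle is
visible with three periods. Suppose that, relative to a reference plant, an
impatient plant weighs them by $(3,1,\frac13)$ and a patient plant by
$(\frac13,1,3)$. Then
\[
(3,1,0)+(0,1,3)+(0,1,0)-3\,(1,1,1)=0 .
\]
The four terms are the revenue effects of four moves. The impatient plant
raises its output in the first two periods, the patient plant raises it in the
last two, a flexible plant raises it in the middle period, and the reference
plant lowers it throughout. If the moves together save costs, then at every
price someone wants to move. Ramping constraints can keep all four moves
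available in every dispatch that meets the demand, and then there is no
equilibrium.

We determine the shortest horizon $H^*$ beyond which this can happen; see
\eqref{eq:Hstar}. Below $H^*$, an equilibrium exists for every strictly
feasible demand and almost every covariance matrix (Theorem~\ref{thm:exist}).
In separable markets, the uniqueness criterion of \cite{TH} also remains valid
(Theorem~\ref{thm:unique}). Above $H^*$ both statements fail, for every vector
of rates and with equally spaced deliveries (Theorems~\ref{thm:none} and
\ref{thm:three}). The examples without an equilibrium use the time-dependent
limits of \cite{TH3} when $n\ge4$, and Theorem~\ref{thm:constant} gives our
bounds for constant limits. Without separability, any two distinct rates can
destroy uniqueness (Proposition~\ref{prop:corr}).

Differences in rates add up over the fleet. If fifty plants discount at $5\%$
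per year, fifty at $8\%$, and one in between, then $H^*$ is about eleven
months. This is a worst-case figure, since our examples are extremal and not
calibrated to a real fleet.

Several of our tools are classical. These are the representation of interval
matrices by graphs \cite{Sch}, the counting of equilibria by their indices
\cite{Di}, the use of determinant signs for piecewise affine maps \cite{Sc},
and the comparison of corresponding minors through the Cauchy--Binet formula
(see \cite{MF}). The new ingredients are the rank condition in
Lemma~\ref{lem:rank} and the constructions that match it.

Section~\ref{sec:model} sets up the model and defines $H^*$.
Section~\ref{sec:analysis} proves the positive results and then gives the
examples. Section~\ref{sec:concl} lists what remains open.

\section{Problem description}\label{sec:model}

The market has finite nonempty sets $P$ of producers and $C$ of consumers.
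Power is delivered at times $T_1<\dots<T_d$, and $H=T_d-T_1$ is the
\emph{horizon}. Each period has at least one forward contract, and there are $N$
contracts in total. The matrix $A\in\R^{d\times N}$ adds up the volumes of
contracts with the same delivery period.

The undiscounted prices of power, of each fuel $l$, and of emissions are random
vectors $\Pi,G_l,G_{em}\in\R^N$, which we stack into $\pi$. As in \cite{TH}, the
covariance matrix $Q\succ0$ of $\pi$ and the expected fuel and emission prices
are given. The unknown is $m=\mathbb{E}[\Pi]$. We omit the auxiliary bounds on
prices and trading volumes, which in \cite{TH} are chosen so as not to bind.

\subsection{Producer}

Producer $k$ owns a finite set $\mathcal R_k$ of plants. The schedule
$W_q\in\R^d$ of plant $q$ satisfies $0\le W_{qj}\le K_{qj}$. A plant with no
other constraint is \emph{flexible}. A \emph{slow} plant also satisfies
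\[
-R^-_{qj}\le W_{q,j+1}-W_{qj}\le R^+_{qj},\qquad 1\le j<d .
\]
The limits $K_{qj},R^\pm_{qj}$ are positive. We call them \emph{constant} if
they do not depend on $j$, as in \cite{TH}. The polytope of feasible schedules
is denoted by $X_q$.

The producer's position $z_k=(V_k,F_k,O_k)$ in power, fuel and emission
contracts must satisfy
\begin{equation}\label{eq:prod}
AV_k=-\sum_{q\in\mathcal R_k}W_q,\qquad
AF_{kl}=\sum_{q\in\mathcal R_k\text{ burning }l}f_qW_q,\qquad
\one^\top O_k=\sum_{q\in\mathcal R_k}g_q\one^\top W_q .
\end{equation}
Here $f_q>0$ is the fuel use and $g_q\ge0$ the emission per unit of output.

\subsection{Consumer}

Consumer $k$ serves a fixed share $s_k\ge0$ of the demand $D\in\R^d$, where
$\sum_{k\in C}s_k=1$. Its position $z_k=(V_k,0,0)$ satisfies
\begin{equation}\label{eq:cons}
AV_k=s_kD .
\end{equation}
A \emph{dispatch} of $D$ is a choice of schedules $W_q\in X_q$ with
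$\sum_qW_q=D$.

\subsection{Matrix notation}\label{sec:matrix}

Each player $k$ has a risk aversion $\lambda_k>0$ and its own interest rate
$\hat r_k\in\R$. Let $\hat E_k$ be the diagonal matrix that multiplies every
contract with delivery time $T_j$ by $e^{-\hat r_kT_j}$. The player maximizes
the mean-variance utility of its discounted profit,
\[
\Psi_k(z,m)=-\mathbb{E}[\pi]^\top\hat E_kz
-\tfrac12\lambda_k\,z^\top\hat E_kQ\hat E_kz .
\]
When all rates agree, this is the utility of \cite{TH}. Each plant $q$ inherits
the rate of its owner. We denote this rate by $r_q$ and put
$E_q=\operatorname{diag}(e^{-r_qT_j})\in\R^{d\times d}$.

Let $\Lambda_km$ be the optimal power position of player $k$ when the
right-hand sides of \eqref{eq:prod} and \eqref{eq:cons} and the expected fuel
and emission prices are all set to zero. The map $\Lambda_k$ is linear, takes
values in $\ker A$, and vanishes on the range of $A^\top$. It describes pure
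speculation between contracts with the same delivery. Put
$\Lambda=\sum_k\Lambda_k$.

Write $m=A^\top p+m'$ with $p\in\R^d$ and $m'\in\ker A$. For fixed schedules,
player $k$ maximizes a strictly concave quadratic function over an affine
space, on which the term containing $p$ is constant. Hence its optimal power
position is $\Lambda_km'$ plus an affine function of its schedules. The
resulting utility of a producer is
\begin{equation}\label{eq:reduced}
\sum_{q\in\mathcal R_k}p^\top E_qW_q
-\Gamma_k\bigl(m',(W_q)_{q\in\mathcal R_k}\bigr),
\end{equation}
where $\Gamma_k$ is a polynomial of degree at most two.

\subsection{The critical horizon}

Number the slow plants $1,\dots,n$ so that $r_1\le\dots\le r_n$, and define
\[
S=\sum_{i=1}^{\lfloor(n-1)/2\rfloor}(r_{n+1-i}-r_i),\qquad
h(\alpha,\beta)=\frac1\alpha\ln\Bigl(1+\frac\alpha\beta\Bigr)
+\frac1\beta\ln\Bigl(1+\frac\beta\alpha\Bigr),
\]
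with $h=\infty$ if $\alpha\beta=0$. The \emph{critical horizon} is
\begin{equation}\label{eq:Hstar}
H^*=\begin{cases}
\infty,&n\le2,\\
h(r_3-r_2,\;r_2-r_1),&n=3,\\
h(S,S)=\dfrac{\ln4}{S},&n\ge4.
\end{cases}
\end{equation}
It does not depend on the number of periods, on the plant limits, or on the
rates of flexible plants and consumers. For a common rate it is infinite.

\section{Analysis of the model}\label{sec:analysis}

\begin{definition}
A \emph{competitive equilibrium} (CE) consists of a vector $m$ and of decisions
that are optimal for every player at $m$ and satisfy $\sum_kV_k=0$.
\end{definition}

\begin{assumption}\label{as:slater}
The demand is \emph{strictly feasible}: it has a dispatch in which no capacity
or ramping constraint is active.
\end{assumption}

\begin{assumption}\label{as:spec}
The map $\Lambda$ is invertible on $\ker A$.
\end{assumption}

Assumption~\ref{as:slater} is the Slater condition of \cite{TH}.
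Assumption~\ref{as:spec} is void if each period has a single contract. It also
holds for a common rate. Indeed, the positions $z_k$ that define $\Lambda_km$
satisfy $m^\top\hat E\Lambda_km=-\lambda_kz_k^\top\hat EQ\hat Ez_k$. So
$\Lambda m=0$ forces all $z_k=0$, and therefore $m\perp\ker A$. For arbitrary
rates it holds for almost every $Q$. The determinant of $\Lambda$ on $\ker A$ is
a rational function of $Q$, and it is nonzero at the identity matrix, where
$\Lambda=-\sum_k(\lambda_k\hat E_k)^{-1}$ on $\ker A$.

We use the standard properties of the Brouwer degree \cite{Ll}. It is additive
and homotopy invariant, and a value with nonzero degree is attained. At a
regular value it is the sum of the signs of the Jacobian determinants. In
particular, if $\det B>0$, then the sum of $p\mapsto Bp$ and a bounded
continuous map has degree one on large balls.

\subsection{A rank condition}

We regard period $j$ as lying between the \emph{nodes} $j-1$ and $j$. The
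interval $I=(a,b]=\{a+1,\dots,b\}$ is viewed as an edge between the nodes $a$
and $b$, and $\one_I\in\R^d$ is its indicator. Since $\one_I^\top p$ is a
difference of two partial sums of $p$, a family of indicators spans $\R^d$ if
and only if its graph on $\{0,\dots,d\}$ is connected.

For $W\in X_q$, group the periods into maximal intervals linked by active
ramping constraints. Call such an interval \emph{free} if $0<W_j<K_{qj}$
throughout it. The indicators of the free intervals span the directions of the
smallest face of $X_q$ containing $W$. The free intervals of a flexible plant
are singletons.

An \emph{interval system} consists of pairwise disjoint intervals for each slow
plant, together with any number of additional singletons. We put
$w_I=E_q\one_I$ for an interval of the slow plant $q$, and $w_I=\one_I$ for an
additional singleton.

\begin{lemma}\label{lem:rank}
Let $H<H^*$. If the graph of an interval system is connected, then its vectors
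$w_I$ span $\R^d$.
\end{lemma}

\begin{proof}
Take a counterexample with $d$ minimal, and let $p\ne0$ be orthogonal to all
$w_I$. A period with $p_j=0$ could be deleted, because this merges two nodes,
keeps the graph connected and does not increase $H$. Hence all $p_j\ne0$. It
follows that the system has no singletons and that $d\ge2$.

Say that a plant \emph{passes} node $v$ if $a<v<b$ for one of its intervals
$(a,b]$. Every node is an endpoint of some interval, and the plant of that
interval does not pass it. Therefore
\begin{equation}\label{eq:pass}
\text{every node is passed by at most $n-1$ plants.}
\end{equation}
In particular $n\ge2$.

\emph{Case $n\ne3$.} For $0<v<d$, choose $n-1$ slow plants that include all
those passing $v$, and let $\rho_v$ be a median of their rates. Pairing the
largest of these rates with the smallest, and so on, gives
\begin{equation}\label{eq:median}
\sum_{q\text{ passes }v}|r_q-\rho_v|\le S .
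\end{equation}
Put $\tau_v=T_{v+1}-T_v$, $\delta_1=1$,
$\delta_{v+1}=\delta_ve^{-\rho_v\tau_v}$ and
$P_v=P_0+\sum_{j\le v}\delta_jp_j$. Scale $p$ and choose $P_0$ so that
$\min_vP_v=0$ and $\max_vP_v=1$.

For an interval $(a,b]$ of plant $q$ define
\[
Y_j=P_j-\delta_j\sum_{a<i\le j}e^{r_q(T_j-T_i)}p_i,\qquad a<j\le b .
\]
Then $Y_{a+1}=P_a$, and $Y_b=P_b$ by orthogonality. Moreover,
\[
Y_{v+1}-P_v=e^{(r_q-\rho_v)\tau_v}(Y_v-P_v),\qquad a<v<b .
\]
Let $\Phi$ be a primitive of the function that equals $1/\max\{y,1-y\}$ on
$[0,1]$ and zero elsewhere. Then $\Phi(1)-\Phi(0)=\ln4$. For $y\in[0,1]$ we have
$|y-P_v|\le\max\{y,1-y\}$. Hence $t\mapsto\Phi(P_v+e^t(Y_v-P_v))$ is
$1$-Lipschitz, and
\[
|\Phi(P_b)-\Phi(P_a)|\le\sum_{a<v<b}|r_q-\rho_v|\,\tau_v .
\]
Sum this inequality along a simple path from a node with $P_v=0$ to a node with
$P_v=1$. Each plant passes a given node with at most one interval, so
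\eqref{eq:median} gives $\ln4\le SH$. This contradicts $H<H^*$ when $n\ge4$, and
$S=0$ when $n=2$.

\emph{Case $n=3$.} Suppose that period $j$ lies in exactly $i$ intervals.
Removing them leaves at most $i+1$ components, each contained in
$\{0,\dots,j-1\}$ or in $\{j,\dots,d\}$. If one of these two sides is connected
and has at least two nodes, it gives a smaller counterexample. Hence the
periods $2,\dots,d-1$ are covered by all three plants, and the periods $1$ and
$d$ by at least two. By \eqref{eq:pass} and the absence of singletons, the
periods $1$ and $d$ are each covered by exactly two plants.

For $t\in[T_1,T_d]$, let $y_q(t)$ be the sum of $e^{r_q(t-T_j)}p_j$ over the
periods $j<d$ that are covered by $q$ and have $T_j\le t$. The differences
between the three functions are continuous. On each gap $(T_v,T_{v+1})$ we have
$y_q'=r_qy_q$, and $y_q=0$ if $q$ does not pass $v$. So on each gap at least
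one of the functions vanishes identically.

Let $a,b$ now denote the plants that cover period $1$, and $c$ the third plant.
At $T_1$ we have $y_a=y_b=p_1$ and $y_c=0$. We claim that $y_c$ meets $y_a$ or
$y_b$. If $c$ covers period $d$, this happens at $T_d$, with common value
$-p_d$. Otherwise neither $0$ nor $d$ is an endpoint for $c$, whereas node $1$
is. By connectivity, $c$ then shares an endpoint $0<v<d$ with $a$ or $b$, and
both functions vanish on the corresponding gap.

Let $t_1>T_1$ be the first meeting time, say with $y_c(t_1)=y_b(t_1)$. The three
values are not all equal at $t_1$. If they were, all three functions would
vanish just before $t_1$. Let $t_0<t_1$ be the last earlier time with
$y_a=y_b$. The ratio $\zeta=(y_b-y_a)/(y_c-y_a)$ is continuous on $[t_0,t_1]$,
runs from $0$ to $1$, and lies in $(0,1)$ in between. Put $\alpha=r_a-r_b$ and
$\beta=r_b-r_c$. According as $y_c$, $y_a$ or $y_b$ vanishes on a gap, $\zeta'$
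equals
\[
\alpha(1-\zeta),\qquad\beta\zeta,\qquad\text{or}\qquad
(\alpha+\beta)\zeta(1-\zeta).
\]
The third expression is a convex combination of the first two. Hence
$\zeta'\le\max\{\alpha(1-\zeta),\beta\zeta\}$. By Gronwall's inequality, $\zeta$
cannot leave $0$ if $\alpha\le0$, and cannot reach $1$ if $\beta\le0$. Thus
$(a,b,c)=(3,2,1)$, and
\[
H\ge t_1-t_0\ge\int_0^1\frac{d\zeta}{\max\{\alpha(1-\zeta),\beta\zeta\}}
=h(\alpha,\beta)=H^*,
\]
which is a contradiction.
\end{proof}

\begin{corollary}\label{cor:sign}
Let $H<H^*$. If the indicators of an interval system are linearly independent,
then so are its vectors $w_I$. If the indicators form a basis, then
$\det(\one_I)_I\cdot\det(w_I)_I>0$.
\end{corollary}

\begin{proof}
For the first claim, complete the indicators to a basis with singletons and
apply Lemma~\ref{lem:rank}. For the second, multiply all rates by $s\in[0,1]$.
This does not decrease $H^*$, so $\det(w_I)_I$ never vanishes. At $s=0$ it
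equals $\det(\one_I)_I$.
\end{proof}

\subsection{Existence of solution}

The next lemma excludes directions in which prices could escape to infinity.

\begin{lemma}\label{lem:infinity}
Let $H<H^*$, and allow the feasible sets of flexible plants to be arbitrary
compact boxes. Let $D$ be an interior point of $\sum_qX_q$. If $D$ has a dispatch
in which every $W_q$ maximizes $p^\top E_qW$ over $X_q$, then $p=0$.
\end{lemma}

\begin{proof}
These dispatches form a face of the polytope of all dispatches of $D$. We may
therefore assume that $(W_q)$ is a vertex of that polytope. Let $C_q$ be the
cone of feasible directions of $X_q$ at $W_q$. For $y\in\R^d$ put
\[
\mathcal C(y)=\Bigl\{(x_q):x_q\in C_q,\ \sum_qx_q=y\Bigr\}.
\]
Each $\mathcal C(y)$ is nonempty because $D$ is interior. The cone
$\mathcal C(0)$ is pointed because $(W_q)$ is a vertex.

The edges of the polyhedra $\mathcal C(y)$ have finitely many directions in
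total. Choose a linear form that is positive on $\mathcal C(0)\setminus\{0\}$ and
nonzero on all these directions. It has a unique minimizer $x(y)$ on
$\mathcal C(y)$, and $x(y)$ is a vertex. The map $x$ is positively homogeneous.
It is locally bounded by the positivity of the form on
$\mathcal C(0)\setminus\{0\}$. The minimum value is a finite convex function of
$y$, hence continuous. By uniqueness, $x$ is therefore continuous.

Fix $y\ne0$ and consider the free intervals of the schedules
$W_q+\varepsilon x_q(y)$ for a small $\varepsilon>0$. Each $x_q(y)$ is a
combination of the indicators belonging to $q$. The indicators of all plants
together are linearly independent, because a dependence would give a segment in
$\mathcal C(y)$ with midpoint $x(y)$. Corollary~\ref{cor:sign}, applied to the
rates $sr_q$, shows that
\[
\Xi_s(y):=\sum_qE_q^{\,s}x_q(y)\ne0\qquad(0\le s\le1).
\]
Since $\Xi_0$ is the identity, $\Xi_1$ has degree one on the unit ball. Being
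positively homogeneous, it is onto. Choose $y$ with $\Xi_1(y)=p$. The optimality
of the schedules gives $\|p\|^2=\sum_qp^\top E_qx_q(y)\le0$.
\end{proof}

\begin{theorem}\label{thm:exist}
If $H<H^*$ and Assumptions~\ref{as:slater} and \ref{as:spec} hold, then a CE
exists.
\end{theorem}

\begin{proof}
The feasible positions of a player form a polyhedron, and $\Psi_k$ is a strictly
concave quadratic function of the position. So the optimal position is unique
and continuous in $m$. Let $Z(m)=\sum_kV_k(m)$, and let $Z'(m)$ be its
orthogonal projection onto $\ker A$. For any optimal schedules we have
$AZ(m)=D-\sum_qW_q$. By Section~\ref{sec:matrix}, $Z'(m)-\Lambda m'$ is bounded.

Let $\operatorname{pr}_\nu$ be the projection onto the ball of radius $\nu$ in
$\R^d$. The continuous map
\[
(m',p)\longmapsto
\bigl(m'-\Lambda^{-1}Z'(m),\ \operatorname{pr}_\nu(p+AZ(m))\bigr)
\]
has bounded range, so it has a fixed point by Brouwer's theorem. There
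$Z'(m)=0$, and $m'$ is bounded independently of $\nu$. If also $AZ(m)=0$, we
have a CE. Otherwise $\|p\|=\nu$, and $AZ(m)$ is a positive multiple of $p$.

Suppose that the second alternative occurs for every $\nu$. Along a sequence
$\nu\to\infty$, the vector $p/\nu$ tends to a unit vector $\bar p$ and the
schedules tend to limits $\bar W_q$. Dividing \eqref{eq:reduced} by $\nu$ shows
that $\bar W_q$ maximizes $\bar p^\top E_qW$ over $X_q$. The shortage
$y=D-\sum_q\bar W_q$ is a nonnegative multiple of $\bar p$.

Add a flexible plant with rate zero and feasible set $\prod_j[-|y_j|,|y_j|]$.
The schedule $y$ maximizes $\bar p^\top W$ over this box. By
Assumption~\ref{as:slater}, $D$ is interior to the sum of the feasible sets.
Lemma~\ref{lem:infinity} now gives $\bar p=0$, a contradiction.
\end{proof}

\subsection{Uniqueness of solution}

\begin{definition}
A market is \emph{separable} if no producer owns more than one plant, all
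$g_q$ vanish, and two prices are uncorrelated unless they refer to the same
commodity and the same delivery period. A plant is \emph{strictly feasible in
period $j$} if no capacity or ramping constraint involving $W_{qj}$ is active.
\end{definition}

\begin{theorem}\label{thm:unique}
Let the market be separable and $H<H^*$. Suppose that in some CE every period
has a strictly feasible plant. Then all CE have the same price vector $m$.
\end{theorem}

\begin{proof}
Let $m^j$, $V_k^j$ and $Q^j$ be the blocks that belong to the power contracts of
period $j$. The optimality conditions say that
$\lambda_k^{-1}e^{\hat r_kT_j}m^j+Q^jV_k^j$ is a multiple of $\one$. Summing over
$k$ shows that $m=A^\top p$ in every CE. By separability, the owner of plant $q$
then maximizes
\begin{equation}\label{eq:sep}
\sum_je^{-r_qT_j}\Bigl((p_j-c_{qj})W_j-\tfrac12\gamma_{qj}W_j^2\Bigr)
\end{equation}
over $X_q$, with constants $c_{qj}$ and $\gamma_{qj}>0$. The maximizer $W_q(p)$
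is the projection of an affine function of $p$ onto $X_q$ in a weighted norm.
Thus $\mathcal S(p)=\sum_qW_q(p)$ is bounded, continuous and piecewise affine.
Every CE satisfies $\mathcal S(p)=D$.

Maximizing \eqref{eq:sep} on a face shows that, off finitely many hyperplanes,
the Jacobian of $\mathcal S$ is
\begin{equation}\label{eq:jac}
\mathcal{DS}(p)=\sum_q\ \sum_{I\text{ free for }W_q(p)}
\frac{\one_I\,(E_q\one_I)^\top}{\sum_{j\in I}e^{-r_qT_j}\gamma_{qj}} .
\end{equation}
By the Cauchy--Binet formula, its determinant is a sum of positive multiples of
$\det(\one_I)\det(w_I)$, taken over all choices of $d$ free intervals. By
Corollary~\ref{cor:sign}, every term is nonnegative, and the sum is positive if
the indicators span $\R^d$. They do so near the given equilibrium price $p^*$,
where every singleton is free for some plant. Adding all singletons shows in
the same way that, for $\eta>0$, every affine piece of $\mathcal S(p)+\eta p$
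has a positive determinant.

If all pieces of a piecewise affine map near a point have positive
determinants, then that point is an isolated preimage of its value. Its local
degree is at least one, since some nearby regular value is attained and every
preimage counts $+1$.

Suppose that $\mathcal S(\tilde p)=D$ with $\tilde p\ne p^*$. The map
$\mathcal S(p)+\eta(p-\tilde p)-D$ has degree one on large balls, and each of
its zeros has positive local degree. So $\tilde p$ is its only zero. On the
other hand, $\mathcal S-D$ has positive degree on a small ball around $p^*$ that
excludes $\tilde p$. For small $\eta$, the perturbed map must then have a zero in
that ball, a contradiction.
\end{proof}

\subsection{Beyond the critical horizon}

All examples below are \emph{elementary}. By this we mean that the deliveries
are equally spaced, each period has one contract, and there is one consumer.
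Every plant has its own producer and its own fuel, with $f_q=1$. Then $m=p$, and
Assumption~\ref{as:spec} is void. If $c_q$ is the expected price of its fuel, the
owner of plant $q$ maximizes
\begin{equation}\label{eq:elem}
(p-c_q)^\top E_qW-\tilde\Gamma_q(W),
\end{equation}
where the quadratic function $\tilde\Gamma_q$ depends on neither $p$ nor the
expected fuel prices. Adding one constant to all entries of $p$ and of every
$c_q$ changes nothing. Expected fuel prices can therefore always be made
positive.

In this subsection there are $n$ slow plants and one flexible plant, which has
index $0$ and an arbitrary rate. We first construct paths that realize the
estimates in the proof of Lemma~\ref{lem:rank}.

Take an ordered list of $M+1$ \emph{sites}. Two of them are \emph{cores}, an
earlier one $\U_1$ and a later one $\U_2$. Distribute the nodes $0,\dots,d$ over
the sites from left to right. The core $\U_i$ receives $N_i$ nodes, and every
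other site receives one. A \emph{core period} lies between two nodes of the same
core.

A \emph{route} $v_0,\dots,v_M$ visits every site once. It starts at the last
node of $\U_1$ and ends at the first node of $\U_2$. Its $i$th \emph{leg} is the
interval between $v_{i-1}$ and $v_i$, and is assigned to a slow plant $q(i)$.
The legs of one plant must be disjoint. Let $u_i$ be the indicator of the leg if
it runs rightward, and minus the indicator otherwise. Put $w_i=E_{q(i)}u_i$.

A leg \emph{crosses} a core that lies strictly between its ends. The route has
\emph{type} $(\alpha,\beta)$ if:
\begin{itemize}
\item all crossings of $\U_2$ come before all crossings of $\U_1$;
\item the sum of the rates of the rightward crossings of $\U_1$, minus that of
the leftward crossings, is $\alpha$;
\item the sum of the rates of the leftward crossings of $\U_2$, minus that of
the rightward crossings, is $\beta$.
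\end{itemize}
A \emph{shortcut} is an interval $(v_s,v_t]$, with $s<t$, such that no leg
$i\le s$ and no leg $i>t$ crosses a core. We denote its indicator by $u_0$.

\begin{lemma}\label{lem:route}
Let a route with a shortcut have type $(\alpha,\beta)$, where $\alpha,\beta>0$,
and let $H>h(\alpha,\beta)$. Then there are $N_1,N_2\ge2$ such that, for equally
spaced deliveries with horizon $H$, the following hold.
\begin{enumerate}
\item The legs and the singletons of the core periods form an interval system
with $d$ members and $\det(\one_I)_I\cdot\det(w_I)_I<0$.
\item There are $\sigma_i>0$ such that $u_0+\sum_{i=1}^M\sigma_iw_i$ vanishes
outside the core periods.
\end{enumerate}
\end{lemma}

\begin{proof}
The two summands $h_1^*,h_2^*$ of $h(\alpha,\beta)$ satisfy
$e^{-\alpha h_1^*}+e^{-\beta h_2^*}=1$. So we can write $H=h_1+h_2$ with
$h_i>h_i^*$, and then
\[
\kappa:=e^{\alpha h_1}(1-e^{-\beta h_2})>1 .
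\]
Put $T_1=0$ and let $N_1,N_2\to\infty$ with $N_1/N_2\to h_1/h_2$. The delivery
times of the periods before, between and after the cores tend to $0$, $h_1$ and
$H$, respectively.

Consider the vectors $p$ that vanish in the core periods. On this space the
numbers $\xi_i=(u_1+\dots+u_i)^\top p$, $1\le i\le M$, are coordinates. Put
$\xi_0=0$. Up to a common constant, $\xi_i$ is the partial sum of $p$ at the node
$v_i$. Thus $\U_1$ has the value $0$ and $\U_2$ has the value $\xi_M$.

Let leg $i$ have rate $r$ and cross only $\U_l$, rightward, and let $\omega$ be
the value of that core. In the limit, $w_i^\top p$ is a positive multiple of
$(\omega-\xi_{i-1})+e^{-rh_l}(\xi_i-\omega)$, and hence of
$\xi_i-\omega-e^{rh_l}(\xi_{i-1}-\omega)$. The same computation shows that every
$w_i^\top p$ tends to a positive multiple of
\[
\ell_i=\xi_i-\Theta_i(\xi_{i-1}).
\]
Here $\Theta_i$ is the composition, over the cores crossed by the leg in order,
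of the maps $y\mapsto\omega+e^{\pm rh_l}(y-\omega)$, with the plus sign for
rightward legs. It is the identity if no core is crossed.

By the definition of the type,
$\Theta_M\circ\dots\circ\Theta_1(0)=\kappa\xi_M$. Let $\theta_i>0$ be the product
of the slopes of $\Theta_{i+1},\dots,\Theta_M$, so that $\theta_M=1$.
Telescoping gives
\begin{equation}\label{eq:tele}
\sum_{i=1}^M\theta_i\ell_i=(1-\kappa)\xi_M .
\end{equation}
The forms $\ell_1,\dots,\ell_{M-1}$ are unit triangular in
$\xi_1,\dots,\xi_{M-1}$. Replacing $\ell_M$ by \eqref{eq:tele} shows that the
forms $\ell_i$ have determinant $1-\kappa<0$. The forms
$u_i^\top p=\xi_i-\xi_{i-1}$ have determinant $1$. This proves the first claim
for large $N_1,N_2$.

For the second claim, note that
\[
-u_0^\top p=\xi_s-\xi_t=\frac1{\kappa-1}\sum_i\theta_i\ell_i
+\sum_{i\le s}\ell_i+\sum_{i>t}\ell_i .
\]
The forms $\ell_i$ are a basis, and all coefficients are positive. They remain
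positive for large $N_1,N_2$.
\end{proof}

Given the numbers $\sigma_i$, define the \emph{moves}
\begin{equation}\label{eq:moves}
x_q=\sum_{i:\,q(i)=q}\sigma_iu_i\quad(1\le q\le n),\qquad
x_0=-E_0^{-1}\sum_i\sigma_iw_i .
\end{equation}
They satisfy $\sum_qE_qx_q=0$. Outside the core periods, $x_0$ is positive on
the shortcut and zero elsewhere.

\begin{lemma}\label{lem:none}
In an elementary market, let the vectors $x_q$ be not all zero and satisfy
$\sum_qE_qx_q=0$. Suppose that $D^0$ has a dispatch, and that in every dispatch
of $D^0$ each $x_q$ is a feasible direction of $X_q$. Then, for any covariance
matrix, risk aversions and emission data, there are expected fuel prices for
which a nonempty open set of strictly feasible demands has no CE.
\end{lemma}

\begin{proof}
The points of $\prod_qX_q$ at which all $x_q$ are feasible directions form a
relatively open set. By compactness, it contains all dispatches of all demands
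near $D^0$. Put $c_q=-tx_q$. In a CE for such a demand, optimality in
\eqref{eq:elem} gives
$(p-c_q)^\top E_qx_q\le\nabla\tilde\Gamma_q(W_q)^\top x_q$. The price cancels
when we sum over $q$, so
\[
t\sum_qx_q^\top E_qx_q\le\sum_q\nabla\tilde\Gamma_q(W_q)^\top x_q .
\]
The right-hand side is bounded on $\prod_qX_q$ independently of $t$. The
inequality therefore fails for large $t$. Finally, a small positive constant
schedule has no active constraint. Hence the strictly feasible demands form an
open set whose closure contains $D^0$.
\end{proof}

To control the dispatches we use the following vector. Give all nodes of the
site of $v_i$ the value $\varphi=-i$, and put $\chi_j=\varphi_j-\varphi_{j-1}$.
Then $\chi$ vanishes in the core periods, and
\begin{equation}\label{eq:chi}
\chi^\top u_i<0,\qquad 0\le i\le M .
\end{equation}

\begin{theorem}\label{thm:constant}
In each of the following cases there is an elementary market with constant
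limits and horizon $H$ in which a nonempty open set of strictly feasible
demands has no CE.
\begin{enumerate}
\item $n=3$, the rates are any three distinct numbers, and $H>H^*$.
\item $n=4\nu-1$ with $\nu\ge2$, one slow plant has rate $r$, each of the rates
$r\pm\Delta/2$ with $\Delta>0$ is used by $2\nu-1$ slow plants, and $H>2H^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
In the first case put $\nu=1$. Order the sites as
\[
\mathsf a_\nu,\dots,\mathsf a_1,\ \U_1,\ \mathsf c_1,\dots,\mathsf c_{\nu-1},\
\mathsf b_1,\dots,\mathsf b_{\nu-1},\ \U_2,\ \mathsf e_\nu,\dots,\mathsf e_1,
\]
and take the route
\begin{equation}\label{eq:route1}
\U_1\to\mathsf e_1\to\mathsf c_1\to\mathsf e_2\to\dots\to\mathsf e_\nu
\to\mathsf a_1\to\mathsf b_1\to\mathsf a_2\to\dots\to\mathsf a_\nu\to\U_2 .
\end{equation}
It has $n$ legs, and each plant receives one. The leg
$\mathsf e_\nu\to\mathsf a_1$ receives the median rate. Before it, the rightward
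legs receive low rates and the leftward legs high rates. After it, the roles
are reversed. The type is $(r_3-r_2,r_2-r_1)$ in the first case. It is
$(S/2,S/2)$ in the second, and $h(S/2,S/2)=2H^*$. We apply
Lemma~\ref{lem:route} with the shortcut $(v_0,v_M]$. The vector $\chi$ is
positive before $\U_1$ and after $\U_2$, and negative between the cores.

Consider the plant with leg $(a,b]$. Subtract a constant from $\varphi$ to obtain
$\psi$. Choose the constant so that $\psi$ vanishes where the leg starts if the
leg crosses $\U_1$, and where it ends otherwise. Summation by parts gives
\begin{equation}\label{eq:parts}
\chi^\top W=\sum_{j\notin(a,b]}\chi_jW_j+\sum_{a<v<b}\psi_v(W_v-W_{v+1})
-\psi_aW_{a+1}+\psi_bW_b .
\end{equation}
At the nodes $a<v<b$, we have $\psi_v>0$ if the leg crosses only $\U_1$, and
$\psi_v<0$ if it crosses only $\U_2$. If it crosses both, then $\psi_v$ is
positive at the first $n_+$ of these nodes and negative at the remaining $n_-$.

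Choose the limits and a reference schedule as follows. Within the leg, the
output always changes at the maximal rate.
\[
\begin{array}{l|c|c|c|l}
\text{leg crosses}&K&R^+&R^-&\text{output on the leg}\\\hline
\U_1\text{ only, rightward}&b-a-\frac12&K+1&1&\text{from }K-\frac12\text{ down to }0\\
\U_1\text{ only, leftward}&b-a-\frac12&K+1&1&\text{from }K\text{ down to }\frac12\\
\U_2\text{ only, rightward}&b-a-\frac12&1&K+1&\text{from }0\text{ up to }K-\frac12\\
\U_2\text{ only, leftward}&b-a-\frac12&1&K+1&\text{from }\frac12\text{ up to }K\\
\text{both, leftward}&2&1/n_-&1/n_+&\text{from }2\text{ down to }1\text{, then up to }2
\end{array}
\]
Outside the leg, the output is $K$ where $\chi_j>0$ and zero elsewhere. This
schedule is feasible and maximizes every term of \eqref{eq:parts} separately.
Hence every maximizer of $\chi^\top W$ agrees with it on the leg.

At any such maximizer, the direction $u_i$ of the leg is feasible. Indeed, a
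rightward leg stays below capacity and a leftward leg stays above zero. The
limits $K+1$ never bind. Every other ramping constraint that the move tightens
concerns either a fall that starts at zero or ends at capacity, or a rise that
ends at zero or starts at capacity. Such a constraint is inactive.

Give the flexible plant a capacity $K_0$ larger than twice the total capacity of
the slow plants. Its reference output is $K_0$, $K_0/2$ or $0$, according as
$\chi_j$ is positive, zero or negative. Let $D^0$ be the sum of all reference
schedules. In every dispatch of $D^0$, each plant maximizes $\chi^\top W$. In
particular, the flexible plant is at zero on the shortcut. By the choice of
$K_0$, it is strictly between its bounds in the core periods. So all the moves
\eqref{eq:moves} are feasible, and Lemma~\ref{lem:none} applies.
\end{proof}

In \eqref{eq:route1}, all plants but one cross a single core, which costs the
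factor of two. The next route uses each plant that contributes to $S$ at both
cores. Let $n\ge4$, $\mu=\lfloor(n-1)/2\rfloor$ and $\bar\imath=n+1-i$. Order the
sites as
\[
\mathsf a_1,\dots,\mathsf a_\mu,\ \U_1,\ \mathsf b_1,\dots,\mathsf b_{\mu-1},\
\mathsf x_1,\mathsf x_2,\mathsf x_3,\mathsf x_4,\
\mathsf c_1,\dots,\mathsf c_{\mu-1},\ \U_2,\ \mathsf e_1,\dots,\mathsf e_\mu .
\]
With the plants written above the arrows, the route is
\begin{equation}\label{eq:route2}
\begin{aligned}
&\U_1\xrightarrow{\mu+1}\mathsf x_1\xrightarrow{n-1}\mathsf x_4
\xrightarrow{1}\mathsf e_1\xrightarrow{\bar2}\mathsf c_1\xrightarrow{2}\mathsf e_2
\ \cdots\ \xrightarrow{\bar\mu}\mathsf c_{\mu-1}\xrightarrow{\mu}\mathsf e_\mu
\xrightarrow{\bar1}\mathsf x_3,\\
&\mathsf x_3\xrightarrow{1}\mathsf a_1\xrightarrow{\bar2}\mathsf b_1
\xrightarrow{2}\mathsf a_2\ \cdots\ \xrightarrow{\bar\mu}\mathsf b_{\mu-1}
\xrightarrow{\mu}\mathsf a_\mu\xrightarrow{\bar1}\mathsf x_2
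\xrightarrow{\mu+1}\U_2 .
\end{aligned}
\end{equation}
For $\mu=1$ there are no sites $\mathsf b_i$ or $\mathsf c_i$. The plants $1$,
$\mu+1$, $n-1$ and $n$ are distinct, and the order of the sites shows that the
legs of each plant are disjoint. Each of the plants $1,\dots,\mu$ crosses $\U_2$
rightward and $\U_1$ leftward. Each of the plants $\bar1,\dots,\bar\mu$ does the
opposite. So the type is $(S,S)$. The single period between $\mathsf x_1$ and
$\mathsf x_2$ is a shortcut.

\begin{theorem}\label{thm:none}
For all rates $r_1\le\dots\le r_n$ and every $H>H^*$, there is an elementary
market with horizon $H$ in which a nonempty open set of strictly feasible
demands has no CE. For $n\ge4$, its limits depend on the period.
\end{theorem}

\begin{proof}
For $n\le2$ there is nothing to prove, and Theorem~\ref{thm:constant} covers
$n=3$. For $n\ge4$, apply Lemma~\ref{lem:route} to \eqref{eq:route2}.

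Let $0\le\eta<1$. A slow plant has capacity $2$ on its legs and $\eta$
elsewhere. Its ramp limits are $\eta$ between two periods of the same leg and $3$
elsewhere. The flexible plant has capacity $2$ in the core periods and on the
shortcut, and $\eta$ elsewhere. In the reference dispatch, slow plants produce
$2$ on their leftward legs and the flexible plant produces $1$ in the core
periods. All other outputs are zero. Let $D^0$ be the resulting demand.

For $\eta=0$, any dispatch of $D^0$ differs from the reference by displacements
$t_iu_i$ with $t_i\ge0$, $0\le i\le M$, and by a change of the flexible output in
the core periods. These changes sum to zero. By \eqref{eq:chi}, all $t_i$ vanish,
so the reference is the only dispatch.

By compactness, for small $\eta>0$ every dispatch of $D^0$ is within $\frac12$ of
the reference in each coordinate. The moves \eqref{eq:moves} then respect the
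capacity constraints. They leave the differences within each leg unchanged, and
the ramp limits $3$ never bind. Lemma~\ref{lem:none} completes the proof.
\end{proof}

\begin{theorem}\label{thm:three}
For all rates $r_1\le\dots\le r_n$ and every $H>H^*$, there is a separable
elementary market with constant limits and horizon $H$ that has the following
property. Every demand in some nonempty open set is strictly feasible and has at
least three equilibrium prices. At each of these prices, the flexible plant is
strictly feasible in every period.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:route} to \eqref{eq:route1} if $n=3$, and to
\eqref{eq:route2} if $n\ge4$. Take $Q$ diagonal, $g_q=0$ and $\lambda_k=1$. Then
$c_{qj}$ in \eqref{eq:sep} is the expected fuel price, and
\[
\gamma_{qj}=e^{-r_qT_j}\bigl(\operatorname{Var}\Pi_j+\operatorname{Var}G_{qj}\bigr).
\]
So all $c_{qj}\in\R$ and $\gamma_{qj}>0$ can be prescribed freely.

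Give each slow plant $K=R^-=d$, $R^+=1$ and $\gamma_{qj}=1$. Its reference output
is $j-a-\frac12$ in period $j$ of each of its legs $(a,b]$, and zero elsewhere.
The active constraints are the ramp-up constraints within the legs and the lower
bounds outside them. They are linearly independent. Choose $c_q$ so that the
reference is optimal at $p=0$, with all multipliers of active constraints equal
to one. For $p$ near zero, the same constraints stay active, and the free
intervals of $W_q(p)$ are the legs of $q$.

Let $B$ be diagonal, with entry $1$ in the core periods and $\eta$ elsewhere. Put
\[
\mathcal F(p)=\sum_{q=1}^nW_q(p)+Bp .
\]
For $\eta=0$, formula \eqref{eq:jac} and the first part of Lemma~\ref{lem:route}
give $\det\mathcal{DF}(0)<0$. Fix $\eta>0$ so small that this still holds. Then
$\mathcal F$ has degree one on large balls.

Let $y$ lie in a small ball around $\mathcal F(0)$, outside finitely many
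hyperplanes chosen so that $y$ is a regular value. One preimage of $y$ has
sign $-1$, and the signs of all preimages sum to one. Hence there are at least
three preimages. They lie in a bounded set that does not depend on $y$. Choose
$K_0$ so that $\|Bp\|_\infty<K_0/2$ on this set.

Give the flexible plant the capacity $K_0$, and put $\gamma_{0j}=1/B_{jj}$ and
$c_{0j}=-\gamma_{0j}K_0/2$. At each preimage it produces $\frac12K_0\one+Bp$,
which is strictly between its bounds. Each preimage is therefore an equilibrium
price for $D=y+\frac12K_0\one$. This demand is strictly feasible, because the
flexible plant can absorb a small move of the slow schedules into the interiors
of their feasible sets.
\end{proof}

These equilibria have nonzero local degree. For a fixed demand, three of them
therefore persist when the $g_q$ are made small and positive, as \cite{TH}
requires.

\subsection{Correlated prices}

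Finally, we show that separability cannot be dropped from
Theorem~\ref{thm:unique}, even when $n=0$.

\begin{proposition}\label{prop:corr}
For any two distinct rates and any $H>0$, there is an elementary market with two
periods, horizon $H$ and two flexible plants with these rates that has a segment
of equilibrium prices. Along the segment, both plants are strictly feasible in
both periods.
\end{proposition}

\begin{proof}
Label the plants so that $r_1>r_2$, and choose $\rho\in(r_2,r_1)$. Put
$x=(1,-1)^\top$ and $y=(1,e^{\rho H})^\top$. Then
$y^\top E_1x>0>y^\top E_2x$. A vector can be mapped to another by a symmetric
positive definite matrix whenever their inner product is positive. So there are
$\Sigma_1,\Sigma_2\succ0$ with $\Sigma_1E_1x=y=-\Sigma_2E_2x$.

Let different commodities be uncorrelated. Give $\Pi$ a small positive definite
covariance matrix $\Sigma_0$, and give the fuel of plant $q$ the covariance
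matrix $\Sigma_q-\Sigma_0\succ0$. Take $\lambda_k=1$, $g_q=0$, capacities $2$,
$D=2\cdot\one$ and $c_q=-\Sigma_qE_q\one$. An interior schedule is optimal if and
only if $p=c_q+\Sigma_qE_qW_q$. Hence $p=ty$, $W_1=\one+tx$ and $W_2=\one-tx$
form a CE for every $|t|<1$.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have determined how far the common interest rate in the model of Troha and
Hauser can be relaxed. Below the horizon \eqref{eq:Hstar}, strictly feasible
demands have an equilibrium for almost every covariance matrix, and the
uniqueness criterion of \cite{TH} holds in separable markets. Neither statement
extends to any horizon above it.

The uniqueness threshold is exact already for constant plant limits. The
existence threshold is exact when the limits may depend on the period, and for
constant limits when $n\le3$. For constant limits and $n\ge4$ we have not
determined it. It is at least $H^*$, and at most $2H^*$ for the rates in
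Theorem~\ref{thm:constant}. We have also not treated the boundary case $H=H^*$.

\end{document}
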